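# The bias of the functional kernel estimator of conditional density with missing data: a sharp logarithmic barrier in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of a conditional density when the covariate lies in a separable Hilbert space and the response is missing at random, with positive probability of being observed. The kernel satisfies a mixture condition that covers the uniform, triangular and quadratic kernels. The bias at a curve is maximized over densities with bounded Lipschitz gradient, and the law of the covariate is arbitrary. We prove that, at almost every curve whose small ball probabilities decay faster than every power of the bandwidth $h$, this bias is not $O(h/\log^{\gamma}(1/h))$ for any $\gamma>1/2$. A random trigonometric series attains $\gamma=1/2$. We also prove that, on the set where the bias is $O(h^{1+\alpha})$ with $0<\alpha\le1$, the law is absolutely continuous on countably many finite-dimensional $C^{1,\alpha'}$ manifolds, for every $\alpha'<\alpha$. The main tool is a dimension-free inequality between the bias and the information carried by a Gaussian channel.

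**Mathematics Subject Classification (2020).** 62G07, 62G20, 62R10, 28A75, 94A17

**Keywords.** functional data analysis, small ball probability, conditional density, missing at random, local linear method, rectifiability

## 1. Introduction

The conditional density of a scalar response given a curve is the basis of mode prediction and of prediction regions in functional statistics. Its kernel estimator was introduced in [6]. The usual bound on the bias of this estimator is of order $h$, and the wish to lower this order is the main motivation for functional local linear smoothing.

That method was developed for regression in [3, 4] and for conditional densities in [5, 18]. Recent advances include [8, 13]. Almanjahie, Alahmari and Laksaci [1] combined it with $k$ nearest neighbors (kNN) bandwidths and responses missing at random (MAR). They stated a bias term of order $h^2$ for their Hilbertian estimator and found numerically that it outperforms the kernel estimator.

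Comparing two upper bounds does not show that anything has been gained. The kernel estimator itself has bias $O(h^2)$ when the curves have a smooth positive density on a smooth manifold; see, for instance, [2]. Ferraty, Mas and Vieu [7] identified a term of order $h$ in the functional bias, but the existence and the nonvanishing of its coefficient are among their assumptions. This leaves the question on which the comparison depends: *for which laws of the covariate can the kernel estimator do better than first order?*

The question concerns the distance between the center of a ball and its center of mass. In Euclidean space, this distance is related to rectifiability by results of Mattila and Preiss [15], Mayboroda and Volberg [16], Jaye, Nazarov and Tolsa [12] and Villa [20]. These criteria start from a finite dimension $d$ and assume that a $d$-dimensional density of the measure is positive and finite. For functional data, finiteness of the dimension is the very point at issue. Moreover, the Lebesgue density theorem fails in Hilbert space, even for some Gaussian laws [17].

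In this paper, we treat an arbitrary law on a separable Hilbert space, for the kernels and the maximal bias defined in Section 2. Theorem 1 shows that a gain of $\log^{\gamma}(1/h)$ over first order, with $\gamma>1/2$, is impossible at almost every curve of infinite small ball order. The exponent $1/2$ is exact. Theorem 2 shows that a gain of a power of $h$ forces the curves onto finite-dimensional manifolds, and it determines their smoothness up to the endpoint. Neither result assumes a density, a doubling property or a decay of eigenvalues.

Three tools are borrowed from other work: the information identity of Guo, Shamai and Verdú [10], an information bound of Haussler and Opper [11], and transport along the heat flow, as used by Otto and Villani and by Kim and Milman [14].

Section 2 describes the model, and Section 3 contains the two theorems. Section 4 draws consequences for local linear estimators, and Section 5 concludes. Detailed proofs are in the appendix.

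## 2. The framework of incomplete functional data

Let $\mathcal F$ be a separable real Hilbert space and $B(x,h)$ its closed ball. Let $(X_i,Y_i,\delta_i)$ be independent copies of $(X,Y,\delta)\in\mathcal F\times\mathbb R\times\{0,1\}$, where $Y$ is observed when $\delta=1$. Write $\mu$ for the law of $X$, $\phi_x(h)=\mu(B(x,h))$ for the small ball probability, and $\varphi(y|x)$ for the conditional density. We assume that

$$\mathbb P(\delta=1|X,Y)=P(X),\qquad P>0\quad\mu\text{-almost everywhere}.\tag{2.1}$$

The function $P$ need only be measurable. The measure $\nu(dz)=P(z)\mu(dz)$ has the same null sets as $\mu$.

The kernel estimator is

$$\widetilde\varphi_n(y|x)=\frac{\sum_i\delta_iK(\|X_i-x\|/h)\,\ell^{-1}H((y-Y_i)/\ell)}{\sum_i\delta_iK(\|X_i-x\|/h)}.$$

The kernel $K:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $(1,\infty)$, and satisfies $K(1/2)>0$. We also require a signed measure $\pi$ on $(0,\infty)$ such that, for all $t\ge0$,

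$$\int K(t/a)\,\pi(da)=e^{-t^2/2},\qquad\int aK(t/a)\,|\pi|(da)\le C(1+t)e^{-t^2/2}.\tag{2.2}$$

We refer to all these requirements on $K$ as condition (2.2). They hold for $K(t)=(1-t^2)^p\mathbb 1_{[0,1]}(t)$, $p\ge0$, with $\pi(da)$ proportional to $a^{2p+1}e^{-a^2/2}da$. This family contains the uniform kernel and the quadratic kernel used in [1]. They also hold for $K(t)=(1-t)_+$, with $\pi(da)=a(a^2-1)e^{-a^2/2}da$.

Fix $y$. Let $\mathcal C$ be the class of conditional densities such that, for every $t$, the gradient of $z\mapsto\varphi(t|z)$ has norm at most one and is 1-Lipschitz. For $x$ in the support of $\mu$, the *maximal bias* is

$$\mathcal B(x,h)=\sup_{\varphi\in\mathcal C}\left|\frac{\mathbb E[\delta K(\|X-x\|/h)\varphi(y|X)]}{\mathbb E[\delta K(\|X-x\|/h)]}-\varphi(y|x)\right|.$$

As in [1], bias refers to a ratio of expectations. We omit the separate contribution of the response bandwidth $\ell$. For a kNN estimator, the relevant value of $h$ is the distance to the $k$th neighbor.

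Define the displacement of the local mean by

$$m(x,h)=\frac{\int(z-x)K(\|z-x\|/h)\,\nu(dz)}{\int K(\|z-x\|/h)\,\nu(dz)}.$$

Then

$$\big|\mathcal B(x,h)-\|m(x,h)\|\big|\le h^2/2.\tag{2.3}$$

This follows from Taylor's formula, because every unit vector $w$ is the gradient at $x$ of some $\varphi(y|\cdot)$ with $\varphi\in\mathcal C$. Indeed, take $\varphi(t|z)=\varphi_0(t)+\varphi_1(t)\sin\langle w,z-x\rangle$, where $\varphi_0$ is a density, $\int\varphi_1=0$, $|\varphi_1|\le\min(1,\varphi_0)$ and $\varphi_1(y)=1$.

We say that $\mu$ has *infinite order at $x$* if $\phi_x(h)=O(h^d)$ for every $d$. For example, a Gaussian law with infinite-dimensional support has infinite order everywhere.

A *$C^{1,\alpha}$ graph of dimension $d\ge0$* is a set $\{w+g(w):w\in T\}$, where $T$ is a $d$-dimensional subspace and $g:T\to T^\perp$ has a bounded $\alpha$-Hölder derivative. A measure is *$C^{1,\alpha}$-rectifiable* if it is absolutely continuous with respect to the sum of the surface measures of countably many such graphs. Their dimensions may differ.

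## 3. The bias of the kernel estimator

### 3.1. Infinite-dimensional regressor case

**Theorem 1.** Assume (2.1) and (2.2).

(a) For every $\gamma>1/2$ and $\mu$-almost every $x$ at which $\mu$ has infinite order,

$$\limsup_{h\to0}\frac{\mathcal B(x,h)\log^{\gamma}(1/h)}{h}=\infty.$$

(b) At $\mu$-almost every $x$ with $\mathcal B(x,h)=o(h)$, we have $\log(1/\phi_x(h))=O(h^{-\tau})$ for every $\tau>0$.

(c) Assertion (a) fails for $\gamma=1/2$. Let $\mathcal F=L^2[0,1]$, $P\equiv1$ and

$$X(t)=\sqrt2\sum_{j\ge1}2^{-j}\cos(2\pi jt+\vartheta_j),$$

with independent phases uniform on $[0,2\pi]$. At every point of its support, this law has infinite order and $\mathcal B(x,h)=O(h/\sqrt{\log(1/h)})$.

The lower bound in (a) holds along a sequence of bandwidths that may depend on $x$. By the uniform boundedness principle, it is attained by a single density of the sinusoidal form above, which may also depend on $x$. Further smoothness of the density therefore does not remove it.

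**Proof.** The sets of curves defined by our hypotheses are universally measurable. By inner regularity and Egorov's theorem, it suffices to work on a compact set $E\subset\operatorname{supp}\nu$, with $\nu(E)>0$, on which the assumed bound on $m$ is uniform. We may also restrict $\nu$ to a ball $B(0,R_0)$ containing a neighborhood of $E$.

Throughout, $\sigma=e^{-s}$. Put

$$u_s(x)=\int e^{-\|z-x\|^2/2\sigma^2}\nu(dz),\qquad\Lambda_x(s)=-\log u_s(x)\ge0.$$

Let $Q_{x,s}$ be the probability measure proportional to $e^{-\|z-x\|^2/2\sigma^2}\nu(dz)$. Denote its mean by $b_s(x)$ and its covariance operator by $\sigma^2A_s(x)$. Set

$$\varepsilon_x(s)=\|b_s(x)-x\|/\sigma,\qquad\Psi_s(x)=\|x\|^2/2-\sigma^2\Lambda_x(s).$$

Differentiation gives the mean shift identities (see [9])

$$\nabla\Psi_s=b_s,\qquad\nabla^2\Psi_s=A_s,\qquad\Lambda_x'(s)=\int\frac{\|z-x\|^2}{\sigma^2}\,dQ_{x,s}=\operatorname{tr}A_s(x)+\varepsilon_x(s)^2.\tag{3.1}$$

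In particular, $\Psi_s$ is convex.

**Lemma 1.** For every $R>0$,

$$\varepsilon_x(s)\le C\sqrt{1+\Lambda_x'(s)}\ \sup_{h\le R}\frac{\|m(x,h)\|}{h}+C\exp\Big(\Lambda_x(s)-\frac{R^2}{9\sigma^2}\Big).$$

Let $\xi$ have law $\rho=\nu(\cdot\,|E)$, and put $\Lambda(s)=\mathbb E\Lambda_\xi(s)$ and $\varepsilon(s)^2=\mathbb E\varepsilon_\xi(s)^2$. In the next two lemmas, $\mathcal F=\mathbb R^N$. They use only that $\rho\le M\nu$, and their constants depend on $M$ and $R_0$ but not on $N$. With $G$ an independent standard Gaussian vector, define

$$W_s=\xi+e^{-s}G,\qquad\Gamma(s)=2e^{2(s+2)}\,\mathbb E[\Psi_s(W_{s+2})-\Psi_s(\xi)]\ge0.$$

Let $I(s)$ be the mutual information between $\xi$ and $W_s$.

**Lemma 2.** For $s,S\ge0$,

$$\Lambda(s)\le I(s+1)+C,\qquad\int_0^S\Gamma(s)\,ds\le I(S+1)+C.$$

**Lemma 3.** Write $a=s+2$. For $c\ge a+1$,

$$\Gamma(s)\ge\int_a^ce^{a-t}I'(t)\,dt-e^{4+c-a}\varepsilon(s)^2.\tag{3.2}$$

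Moreover, there is a bounded function $r$, independent of $a$ and $c$, with $0\le r(t)\le2R_0e^t$, such that

$$\begin{aligned}\Gamma(s)\ge{}&\int_a^ce^{a-t}I'(t)\,dt-e^{a-c}I'(c)+\frac16\int_a^{a+1}r(t)^2dt\\&-3e^{2(a-c)}r(c)^2-15\,\varepsilon(s)\Big(\int_a^cr(t)\,dt+r(c)\Big).\end{aligned}\tag{3.3}$$

The derivative $I'(s)$ plays the role of a dimension at scale $e^{-s}$. Lemma 2 bounds the integral of $\Gamma$ above by the information at $S+1$. Up to error terms, Lemma 3 bounds it below by the information at $S+2$. A small bias therefore limits the dimension, as the next lemma makes precise.

**Lemma 4.** In any separable Hilbert space, there is a finite nondecreasing function $I\ge0$ with $\Lambda(s)\le I(s+1)+C$ and the following properties.

(i) For $L\ge1$ and $S\ge0$,

$$(1-e^{-L})I(S+2)\le I(S+1)+e^{4+L}\int_0^S\varepsilon(s)^2ds+C_L.$$

(ii) Suppose that $I(s)=O(e^{\tau s})$ for every $\tau>0$. Then, for $0<\eta<1$ and $0<\tau\le\eta/8$,

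$$\tau^2\int_0^\infty e^{-\tau t}I(t)\,dt\le C_\eta+C_\eta\int_1^\infty e^{-\tau t}\big(t^{-3}I(t)+t^{2\eta}\varepsilon(t)^2\big)dt.$$

**Lemma 5.** (i) If $\|m(x,h)\|=o(h)$ uniformly on $E$, then for almost every $x\in E$ we have $\Lambda_x(s)=O(e^{\tau s})$ for every $\tau>0$.

(ii) If $\|m(x,h)\|=O(h\log^{-\gamma}(1/h))$ uniformly on $E$, with $\gamma>1/2$, then for almost every $x\in E$,

$$\liminf_{s\to\infty}\Lambda_x(s)/s<\infty,\qquad\Lambda_x(s)=O(s^2).$$

If $\mu$ has infinite order at $x$, then $u_s(x)=O(\sigma^d)$ for every $d$, so $\Lambda_x(s)/s\to\infty$. Hence (2.3) and Lemma 5(ii) prove (a). Assertion (b) follows from Lemma 5(i) and the inequality $\phi_x(h)\ge u_s(x)-e^{-h^2/2\sigma^2}$, taken at $\sigma=h^2$. Example (c) is checked in the appendix. ∎

### 3.2. Manifold regressor case

**Theorem 2.** Assume (2.1) and (2.2), and let $0<\alpha\le1$.

(a) The restriction of $\mu$ to $\{x:\mathcal B(x,h)=O(h^{1+\alpha})\}$ is $C^{1,\alpha'}$-rectifiable for every $0<\alpha'<\alpha$.

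(b) Every $C^{1,\alpha}$-rectifiable probability measure is absolutely continuous with respect to a law for which, with $P\equiv1$, $\mathcal B(x,h)=O(h^{1+\alpha})$ almost everywhere.

By (b), the conclusion of (a) can be improved at most to $\alpha'=\alpha$.

**Proof.** By Lemma 5(ii), we may shrink $E$ so that $\Lambda_x(s)\le Cs^2$ for all $x\in E$ and $s\ge1$. Put $\theta=\alpha/20$, and write $\Pi_T$ for the orthogonal projection on $T$.

**Lemma 6.** For all large $s$ and all $x\in E$, let $V_s(x)$ be the span of the eigenvectors of $A_s(x)$ with eigenvalue at least $1-\sigma^\theta$. Then

$$\dim V_s(x)\le\Lambda_x'(s)+s^{-2}.$$

Moreover, $E\cap B(x,r)$ lies within $r^{1+2\theta}$ of $x+V_s(x)$ whenever $\sigma^{1+14\theta}\le r\le\sigma^{1+6\theta}$.

**Lemma 7.** For almost every $x\in E$, there is a subspace $T_x$ of finite dimension $d$ such that:

(i) $\nu(B(x,r))=O(r^d)$;

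(ii) $\operatorname{dist}(x'-x,T_x)=o(\|x'-x\|)$ as $x'\to x$ in $E$;

(iii) for large $S$, the interval $[S-C_x\log S,S]$ contains an $s$ with $\|A_s(x)\|\le2$ and $\|\Pi_{T_x^\perp}A_s(x)\|\le2/3$.

**Lemma 8.** Let $x$ be as in Lemma 7, let $\|\Pi_T-\Pi_{T_x}\|\le1/10$, and let $\alpha'<\alpha$. For all small $r$, there is a polynomial $p_r:T\to\mathcal F$, of degree bounded independently of $r$, such that

$$\|x'-p_r(\Pi_Tx')\|\le r^{1+\alpha'}\qquad\text{for }x'\in E\cap B(x,r).$$

Assertion (a) follows from these lemmas and Whitney's extension theorem. This last step and the construction for (b) are given in the appendix. ∎

## 4. Consequences for local linear estimation

### 4.1. The fast estimator

The second estimator of [1], which originates in [4], fits a single slope along a known function $\beta(\cdot,x)$. Let bars denote averages under the probability measure proportional to $K(\|z-x\|/h)\nu(dz)$. The maximal bias $\mathcal B^{\rm fast}$ of this estimator is defined like $\mathcal B$, after multiplying that measure by

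$$\frac{\overline{\beta^2}-\overline\beta\,\beta(z,x)}{\overline{\beta^2}-\overline\beta^{\,2}}.\tag{4.1}$$

The conditions used in [1] are that $P$ is continuous and positive at $x$, that $\limsup_{h\to0}\phi_x(ch)/\phi_x(h)<1$ for some $c<1$, and that

$$C_1\|z-x\|\le|\beta(z,x)|\le C_2\|z-x\|,\qquad h\int_{B(x,h)}\beta\,d\mu=o\Big(\int_{B(x,h)}\beta^2d\mu\Big).$$

**Corollary 1.** Assume (2.1) and (2.2). Wherever these conditions hold, $\mathcal B^{\rm fast}(x,h)=\mathcal B(x,h)+o(h)$. Consequently, $\mathcal B^{\rm fast}(x,h)$ is not $o(h)$ at almost every such $x$ for which $\phi_x(h)\le\exp(-h^{-\tau})$ for some $\tau>0$ and all small $h$.

**Proof.** Since $K$ is a positive mixture of uniform kernels, the conditions on $\beta$ and $P$ give $\overline\beta=o(h)$. Iterating the condition on $\phi_x$ shows that, for a small fixed $c'$, the ball $B(x,c'h)$ has weight at most $1/2$. Hence $\overline{\beta^2}\ge c''h^2$, and (4.1) equals $1+o(1)$ uniformly on $B(x,h)$. This proves the first assertion, and Theorem 1(b) gives the second. ∎

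### 4.2. A growing number of basis functions

The first estimator of [1] fits an affine function of $J$ coefficients in an orthonormal basis $(v_j)$. We consider its partition version. For $h=2^{-i}$, split the support into countably many Borel cells of diameter at most $h$. Project $\varphi(y|\cdot)$ on these affine functions in $L^2(\nu)$ of the cell containing $x$. Let $\mathcal B^{\rm lin}(x,h)$ be the largest error at $x$ over $\mathcal C$.

**Proposition 1.** Assume (2.1), and suppose that $\sum_{j>J}\langle z,v_j\rangle^2\le CJ^{-v}$ on the support of $\mu$, with $v>2$. Take $J=\lceil h^{-4/v}\rceil$. Then, for almost every $x$,

$$\mathcal B^{\rm lin}(x,h)=O\big(h^{2-2/v}\log(1/h)\big).$$

**Proof.** On each cell of positive mass, take a basis $(f_l)$ of the affine functions that is orthonormal for the normalized restriction of $\nu$. Put $D(x)=\sum_lf_l(x)^2$. Since $\int D\,d\nu\le J+1$, the Borel–Cantelli lemma gives $D(x)\le i^2(J+1)$ for large $i$, almost everywhere. On the cell of $x$, the Taylor polynomial of order one at $x$, truncated to $J$ coefficients, has error $O(h^2+J^{-v/2})=O(h^2)$. The projection of this error is $O(h^2\sqrt{D(x)})$ at $x$. ∎

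Under this decay of coefficients, local linear fitting thus gains a power of $h$ almost everywhere. By Theorem 2, the kernel estimator can do so only on the part of the law that lies on finite-dimensional manifolds.

## 5. Conclusion and prospects

For Hilbertian covariates and kernels satisfying (2.2), the first-order bound on the maximal bias cannot be improved by $\log^\gamma(1/h)$, $\gamma>1/2$, at almost any curve of infinite order. This holds for every MAR mechanism with positive observation probability. An improvement by a power of $h$ requires a manifold structure.

These statements concern the pointwise maximal bias. They do not bound the integrated risk for one fixed density, which can be smaller. We have also not proved rectifiability under the logarithmic hypothesis alone. It would be of interest to decide whether, in Hilbert space, the condition $\int_0^1\mathcal B(x,h)^2h^{-3}dh<\infty$ already excludes infinite order. Banach-valued covariates need another idea, since (3.1) uses the inner product.

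## References

[1] I.M. Almanjahie, W.M. Alahmari and A. Laksaci, *The k nearest neighbors local linear estimator of functional conditional density when there are missing data*, Hacet. J. Math. Stat. **51** (3), 914–931, 2022.

[2] E. Bae and W. Polonik, *Kernel smoothing on manifolds*, arXiv:2601.16777, 2026.

[3] A. Baíllo and A. Grané, *Local linear regression for functional predictor and scalar response*, J. Multivariate Anal. **100**, 102–111, 2009.

[4] J. Barrientos-Marin, F. Ferraty and P. Vieu, *Locally modelled regression and functional data*, J. Nonparametr. Stat. **22**, 617–632, 2010.

[5] J. Demongeot, A. Laksaci, F. Madani and M. Rachdi, *Functional data: local linear estimation of the conditional density and its application*, Statistics **47**, 26–44, 2013.

[6] F. Ferraty, A. Laksaci and P. Vieu, *Estimating some characteristics of the conditional distribution in nonparametric functional models*, Stat. Inference Stoch. Process. **9**, 47–76, 2006.

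[7] F. Ferraty, A. Mas and P. Vieu, *Nonparametric regression on functional data: inference and practical aspects*, Aust. N. Z. J. Stat. **49**, 267–286, 2007.

[8] F. Ferraty and S. Nagy, *Scalar-on-function local linear regression and beyond*, Biometrika **109**, 439–455, 2022.

[9] K. Fukunaga and L. Hostetler, *The estimation of the gradient of a density function, with applications in pattern recognition*, IEEE Trans. Inform. Theory **21**, 32–40, 1975.

[10] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory **51**, 1261–1282, 2005.

[11] D. Haussler and M. Opper, *Mutual information, metric entropy and cumulative relative entropy risk*, Ann. Statist. **25**, 2451–2492, 1997.

[12] B. Jaye, F. Nazarov and X. Tolsa, *The measures with an associated square function operator bounded in $L^2$*, Adv. Math. **339**, 60–112, 2018.

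[13] M. Jirak, A. Kneip, A. Meister and M. Pahl, *Nonparametric local polynomial regression for functional covariates*, arXiv:2504.05819, 2025.

[14] Y.-H. Kim and E. Milman, *A generalization of Caffarelli's contraction theorem via (reverse) heat flow*, Math. Ann. **354**, 827–862, 2012.

[15] P. Mattila and D. Preiss, *Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals*, J. London Math. Soc. **52**, 482–496, 1995.

[16] S. Mayboroda and A. Volberg, *Boundedness of the square function and rectifiability*, C. R. Math. **347**, 1051–1056, 2009.

[17] D. Preiss, *Gaussian measures and the density theorem*, Comment. Math. Univ. Carolin. **22**, 181–193, 1981.

[18] M. Rachdi, A. Laksaci, J. Demongeot, A. Abdali and F. Madani, *Theoretical and practical aspects of the quadratic error in the local linear estimation of the conditional density for functional data*, Comput. Statist. Data Anal. **73**, 53–68, 2014.

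[19] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[20] M. Villa, *A square function involving the center of mass and rectifiability*, arXiv:1910.13747, 2019.

## Appendix

The letter $C$ denotes positive constants whose value may change from line to line.

**Proof of Lemma 1.** By (2.2) and Fubini's theorem,

$$u_s(x)(b_s(x)-x)=\int\Big[\int(z-x)K\Big(\frac{\|z-x\|}{a\sigma}\Big)\nu(dz)\Big]\pi(da).$$

Let $\omega$ be the supremum in the statement. By (2.2) and (3.1), the range $a\sigma\le R$ contributes at most

$$C\omega\sigma u_s(x)\int(1+\|z-x\|/\sigma)\,dQ_{x,s}\le C\omega\sigma u_s(x)\sqrt{1+\Lambda_x'(s)}.$$

The other range contributes at most $\sigma\int_{a>R/\sigma}a\,|\pi|(da)$. Apply (2.2) at $t=R/2\sigma$. Since $K(1/2)>0$, this contribution is at most $C\sigma e^{-R^2/9\sigma^2}$. ∎

**Proof of Lemma 2.** Put $\widehat x_s(w)=\mathbb E[\xi|W_s=w]$ and $v(s)=\mathbb E\|\xi-\widehat x_s(W_s)\|^2$. The identity of [10] reads

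$$I(s)=\int_{-\infty}^se^{2t}v(t)\,dt.\tag{A.1}$$

In particular, $I'(s)\le\min(N,R_0^2e^{2s})$ and $I(s)\le R_0^2e^{2s}/2$.

The first assertion is a case of the bound in [11], whose proof we recall. Let $p_x$ be the density of $x+\sigma G$, and put $p=\int p_x\,d\rho$ and $f=\int\sqrt{p_x}\,d\rho$. The variable $p(W_s)/(\sqrt{p_\xi(W_s)}f(W_s))$ has mean one. Two applications of Jensen's inequality give

$$I(s)\ge\mathbb E\log\frac{\sqrt{p_\xi(W_s)}}{f(W_s)}\ge-\mathbb E\log\int e^{-\|z-\xi\|^2/8\sigma^2}\rho(dz).$$

Since $8e^{-2}<2$ and $\rho\le M\nu$, it follows that $\Lambda(s)\le I(s+1)+\log M$.

For $0<\kappa\le e^{-4}$, put $s_\kappa=s+\frac12\log(1/\kappa)$, so that $W_{s_\kappa}=\xi+\sqrt\kappa\sigma G$. Define $a_\kappa(s)=\mathbb E\operatorname{tr}A_s(W_{s_\kappa})$ and

$$F_\kappa(s)=-\mathbb E\log\int\exp\Big(-\frac{\|z-\xi\|^2}{2\sigma^2}+\frac{\sqrt\kappa\,\langle G,z-\xi\rangle}{\sigma}\Big)\nu(dz).$$

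Jensen's inequality in $G$, applied in the two directions, gives $0\le F_\kappa\le\Lambda$. After normalization, the measure under the logarithm is $Q_{W_{s_\kappa},s}$. Gaussian integration by parts gives $\mathbb E\langle G,b_s(W_{s_\kappa})-\xi\rangle=\sqrt\kappa\sigma a_\kappa(s)$. Therefore

$$F_\kappa'(s)=(1-\kappa)a_\kappa(s)+\sigma^{-2}\mathbb E\|b_s(W_{s_\kappa})-\xi\|^2\ge(1-\kappa)a_\kappa(s)+\kappa I'(s_\kappa).$$

The inequality uses (A.1) and the optimality of the conditional mean. Integration yields

$$(1-\kappa)\int_0^Sa_\kappa(s)\,ds\le\Lambda(S)-\kappa I(S_\kappa)+R_0^2/2\le(1-\kappa)I(S+1)+C.$$

Finally, the heat equation and (3.1) give $\Gamma(s)=e^4\int_0^{e^{-4}}a_\kappa(s)\,d\kappa$. Divide the last display by $1-\kappa$ and average over $\kappa$. ∎

**Proof of Lemma 3.** Consider the equation

$$\frac{dw_t}{dt}=\widehat x_t(w_t)-w_t.$$

Its vector field is globally Lipschitz, locally uniformly in $t$, because $\xi$ is bounded. If $p_t$ is the density of $W_t$, the field equals $e^{-2t}\nabla\log p_t$, and $\partial_tp_t=-e^{-2t}\Delta p_t$. The flow therefore transports the densities $p_t$ into one another. Take a solution such that $w_t$ has the law of $W_t$ for every $t$, and put $Z_t=\widehat x_t(w_t)$. Then

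$$\mathbb E\|Z_t\|^2=\mathbb E\|\xi\|^2-v(t),\qquad\frac{d}{dt}(e^tw_t)=e^tZ_t.\tag{A.2}$$

Write $\|\cdot\|_2$ for the root mean square norm. Since $\|w_t-Z_t\|_2\le\sqrt Ne^{-t}$, both processes converge in mean square to a limit $Z_\infty$. The function

$$r(t)=e^t\|Z_t-Z_\infty\|_2$$

is at most $\min(2\sqrt N,2R_0e^t)$.

Now couple $\xi$ with the flow so that $w_c=\xi+e^{-c}G$. By (A.2),

$$e^a(w_a-\xi)=G+\int_a^ce^t(\xi-Z_t)\,dt.$$

Convexity of $\Psi_s$ and independence of $G$ and $\xi$ imply

$$\Gamma(s)\ge e^a\int_a^ce^t\,2\mathbb E\langle b_s(\xi),\xi-Z_t\rangle\,dt.\tag{A.3}$$

Put $\zeta=\|b_s(\xi)-\xi\|_2=e^{2-a}\varepsilon(s)$. Polarization and (A.2) give

$$2\mathbb E\langle b_s(\xi),\xi-Z_t\rangle\ge v(t)+\|\xi-Z_t\|_2^2-2\zeta\|\xi-Z_t\|_2\ge v(t)-\zeta^2.$$

Together with (A.1) and (A.3), this proves (3.2).

For (3.3), note that $Z_c=\mathbb E[\xi|w_c]$ and that every $Z_t$ is a function of $w_c$. Since $b_s$ is the gradient of a convex function,

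$$\mathbb E\langle b_s(\xi),\xi-Z_c\rangle=\mathbb E\langle b_s(\xi)-b_s(Z_c),\xi-Z_c\rangle\ge0.$$

With $q_t=\|Z_c-Z_t\|_2$, we also have

$$2\mathbb E\langle\xi,Z_c-Z_t\rangle=2\mathbb E\langle Z_c,Z_c-Z_t\rangle=v(t)-v(c)+q_t^2.$$

Consequently,

$$2\mathbb E\langle b_s(\xi),\xi-Z_t\rangle\ge v(t)-v(c)+q_t^2-2\zeta q_t.$$

The triangle inequality gives

$$e^tq_t\le r(t)+e^{t-c}r(c),\qquad e^{2t}q_t^2\ge\tfrac12r(t)^2-e^{2(t-c)}r(c)^2.$$

Substitute these bounds in (A.3), keeping the term $q_t^2$ only for $t\le a+1$. This proves (3.3). ∎

**Proof of Lemma 4.** First let $\mathcal F=\mathbb R^N$. Integrate (3.2) over $s\in[0,S]$, with $c=a+L$. Lemma 2 and the monotonicity of $I$ give (i).

For (ii), take $L=4\log a$ and $c=c(a)=a+L$, for $a\ge a_0$. The large constant $a_0$ will depend only on $\eta$. By the Cauchy–Schwarz and Young inequalities, the last term of (3.3) is at most

$$a^{-\eta}\Big(L^{-1}\int_a^cr^2+r(c)^2\Big)+C_\eta a^{2\eta}\varepsilon(a-2)^2$$

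in absolute value.

Multiply (3.3) by $e^{-\tau a}$ and integrate over $a\ge a_0$. The integrals involving $I'$ and $r$ are finite, because these functions are bounded. For $a\le t\le c(a)$,

$$a\ge t/2,\qquad e^{-\tau t}\le e^{-\tau a}\le a^{\eta/2}e^{-\tau t}.$$

For fixed $t$, these values of $a$ lie in $[a_1,t]$, where $c(a_1)=t$. This interval has length $4\log a_1$, and $c'(a)\ge1$. Fubini's theorem then gives the following coefficients.

- For $t\ge a_0+1$, the coefficient of $e^{-\tau t}r(t)^2$ is at least $1/6-Ct^{-\eta/2}$. We choose $a_0$ to make it nonnegative.
- For $t\ge c(a_0)$, the coefficient of $e^{-\tau t}I'(t)$ is at least $1-Ct^{-3}$.

On the remaining bounded intervals, $r$ and $I'$ are bounded independently of $N$. Put $\widehat I=\tau\int_0^\infty e^{-\tau t}I(t)\,dt$. Integration by parts now yields

$$\int_{a_0}^\infty e^{-\tau a}\Gamma(a-2)\,da\ge\widehat I-C_\eta-C_\eta\int_1^\infty e^{-\tau t}\big(t^{-3}I(t)+t^{2\eta}\varepsilon(t)^2\big)dt.$$

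By Lemma 2 and another integration by parts, the left side is at most

$$\tau\int_{a_0}^\infty e^{-\tau a}\big(I(a-1)+C\big)da\le e^{-\tau}\widehat I+C.$$

Since $1-e^{-\tau}\ge\tau/2$, assertion (ii) follows.

In a general Hilbert space, project $\nu$ and $\xi$ on the first $N$ vectors of a basis. The constants do not depend on $N$. By the data processing inequality, $I_N$ increases to a function $I\le R_0^2e^{2s}/2$. Also, $\Lambda_N\uparrow\Lambda$ and $\varepsilon_N\to\varepsilon$, boundedly on bounded intervals. This gives the bound on $\Lambda$ and assertion (i).

For (ii), use $\varepsilon_N^2\le\Lambda_N'$. The tail beyond $S$ of the integral involving $\varepsilon_N$ is then at most $C_\tau\int_S^\infty e^{-\tau t/2}\Lambda(t)\,dt$. This tends to zero uniformly in $N$, so we may pass to the limit. ∎

**Proof of Lemma 5.** (i) For fixed $R$, we have

$$\Lambda_x(s)\le R^2/18\sigma^2-\log\nu(B(x,R/3)).$$

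The last term is bounded on the compact set $E$. Applying Lemma 1 with $R$ arbitrarily small gives $\varepsilon(s)^2=o(1+\Lambda'(s))$. Lemma 4(i), with $L$ large, then shows that for every $\eta>0$,

$$I(S+2)\le(1+\eta)I(S+1)+C_\eta(1+S).$$

Thus $I(s)$ and $\Lambda(s)$ are $O(e^{\tau s})$ for every $\tau>0$. The pointwise assertion follows from Markov's inequality, the Borel–Cantelli lemma at integer $s$, and the monotonicity of $\Lambda_x$.

(ii) By (i), we may shrink $E$ so that $\Lambda_x(s)\le Ce^{s/2}$ on $E$. The preceding argument applies to this new set, so Lemma 4(ii) is available. Lemma 1 with $R=\sqrt\sigma$ gives

$$\varepsilon(t)^2\le Ct^{-2\gamma}(1+\Lambda'(t)),\qquad t\ge1.$$

Choose $\eta\in(0,1)$ with $3\eta\le2\gamma-1$. Define

$$\Theta(\tau)=\tau^2\int_0^\infty e^{-\tau t}I(t)\,dt,\qquad\Theta^*(\tau)=\sup_{\tau\le\tau'\le\eta/8}\Theta(\tau')<\infty.$$

Lemma 4(ii), integration by parts and $\Lambda(t)\le I(t+1)+C$ imply

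$$\Theta(\tau)\le C+C\int_1^\infty e^{-\tau t}t^{-\eta}\max(\tau,1/t)^2I(t+1)\,dt.$$

Fix $t_1\ge8/\eta$. For $t_1\le t\le1/\tau$, monotonicity of $I$ gives $I(t+1)\le e^2t\,\Theta(1/t)$. This range therefore contributes at most $Ct_1^{-\eta}\Theta^*(\tau)$. The range $t\ge\max(t_1,1/\tau)$ contributes at most $Ct_1^{-\eta}\Theta(\tau)$. Hence

$$\Theta^*(\tau)\le C(t_1)+Ct_1^{-\eta}\Theta^*(\tau).$$

Taking $t_1$ large shows that $\Theta^*$ is bounded. Thus $I(s)=O(s)$ and $\mathbb E\Lambda_\xi(s)=O(s)$. Fatou's lemma gives the first conclusion. Markov's inequality and the Borel–Cantelli lemma along $s=2^j$ give the second. ∎

**Proof of Lemma 6.** For every $w$,

$$\int e^{\|z-w\|^2/2\sigma^2}dQ_{w,s}(z)\le e^{\Lambda_w(s)}.$$

If $x\in E$ and $\|w-x\|\le\sigma$, then $\Lambda_w(s)\le\Lambda_x(s+1)+1\le Cs^2$. The $q$th moment of $\|z-w\|/\sigma$ under $Q_{w,s}$ is therefore at most $C_qs^q$. The derivatives of $b_s$ are scaled cumulants, so

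$$\Lambda_x'(s)\le Cs^2,\qquad\|D^qb_s(w)\|\le C_qs^{q+1}\sigma^{1-q}\quad(q\ge1).\tag{A.4}$$

Lemma 1 with $R=s^2\sigma$ also gives

$$\|b_s(x)-x\|\le Cs^3\sigma^{1+\alpha},\qquad x\in E.\tag{A.5}$$

For $x'\in E\cap B(x,r)$, with $r$ in the stated range, Taylor's formula implies

$$\|(A_s(x)-\mathrm{Id})(x'-x)\|\le Cs^3(\sigma^{1+20\theta}+r^2/\sigma)\le Cs^3\sigma^{6\theta}r.$$

Thus $\operatorname{dist}(x'-x,V_s(x))\le Cs^3\sigma^{5\theta}r\le r^{1+2\theta}$, because $r\ge\sigma^2$. Finally, $(1-\sigma^\theta)\dim V_s(x)\le\Lambda_x'(s)$ by (3.1). With (A.4), this gives the bound on the dimension. ∎

**Proof of Lemma 7.** For $r=e^{-i}$, let $d_x(i)$ be the least dimension of an affine plane through $x$ that lies at distance less than $r^{1+\theta}$ from every point of $E\cap B(x,r)$. The set $E_{i,d}=\{x\in E:d_x(i)\le d\}$ is relatively open in $E$.

*Growth of the measure.* For any $z$, the set $E_{i,d}\cap B(z,r/2)$ can be covered by $C_dr^{-\theta d}$ sets of diameter at most $4r^{1+\theta}$. The integral of $1/\nu(B(x,4r^{1+\theta}))$ over each of them is at most one. Fubini's theorem gives

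$$\int_{E_{i,d}}\frac{\nu(B(x,r/2))}{\nu(B(x,4r^{1+\theta}))}\,\nu(dx)\le C_dr^{-\theta d}.$$

By the Borel–Cantelli lemma, for almost every $x$ and every $d$, the integrand is at most $i^2r^{-\theta d}$ for all large $i$ with $x\in E_{i,d}$.

We have $u_{(1+\theta)i}(x)\ge e^{-8}\nu(B(x,4r^{1+\theta}))$. We also have $u_{i+2\log i}(x)\le\nu(B(x,r/2))+e^{-i^4/8}$, where the last term is negligible because $\Lambda_x(s)\le Cs^2$. For these $i$, therefore,

$$\int_{i+2\log i}^{(1+\theta)i}\big(\Lambda_x'(s)-d\big)ds\le C_d\log i.\tag{A.6}$$

*Stabilization of the dimension.* By Lemmas 5(ii) and 6, $d=\liminf_id_x(i)$ is finite almost everywhere. Call $s$ *good* if $\Lambda_x'(s)\le d+1/2$. If $i$ is large and $d_x(i)\le d$, then (A.6) provides a good $s\in[i,(1+\theta)i]$. Lemma 6 then gives, for every integer $j\in[(1+8\theta)i,(1+14\theta)i]$, a subspace $U_j$ with

$$\dim U_j\le d,\qquad\operatorname{dist}(x'-x,U_j)\le e^{-(1+2\theta)j}\quad\text{on }E\cap B(x,e^{-j}).\tag{A.7}$$

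In particular, $d_x(j)\le d$, so the argument can be repeated from each such $j$. The successive intervals widen until they overlap. Hence, for all large $j$, (A.7) holds and $\dim U_j=d_x(j)=d$.

Lemma 6 now implies $\Lambda_x'(s)\ge d-s^{-2}$ for all large $s$. Integration proves (i). Combined with (A.6), this also shows that every interval $[S-C_x\log S,S]$, with $S$ large, contains a good $s$.

*The tangent space.* If $d=0$, take $T_x=\{0\}$. Otherwise, let $\chi=\|\Pi_{U_j}-\Pi_{U_{j-1}}\|$, and suppose $\chi>0$. Since the dimensions agree, $\chi$ is the largest singular value of $\Pi_{U_{j-1}^\perp}$ on $U_j$. Let $w\in U_j$ be a corresponding unit singular vector. A point within $\Delta$ of both subspaces is within $3\Delta/\chi$ of $U_j\cap w^\perp$, which has dimension $d-1$. As $d_x(j)=d$, (A.7) forces $\chi\le Ce^{-\theta j}$. The subspaces $U_j$ therefore converge to a subspace $T_x$. In both cases, (A.7) gives (ii).

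For good $s$, the space $V_s(x)$ is an admissible choice of $U_j$ for some $j\ge s$, so it tends to $T_x$. It carries $d$ eigenvalues that are at least $1-o(1)$, whereas $\operatorname{tr}A_s(x)\le d+1/2$. Thus $A_s(x)$ has norm at most $3/2+o(1)$, and norm at most $1/2+o(1)$ on $V_s(x)^\perp$. This proves (iii). ∎

**Proof of Lemma 8.** Take $s$ as in Lemma 7(iii), and define

$$\Phi(w)=w-\sigma^{-1}\Pi_{T^\perp}\big(b_s(x+\sigma w)-b_s(x)\big).$$

Then $\Phi(0)=0$ and $\|D\Phi(0)-\mathrm{Id}\|\le2/3+1/5<1$. By (A.4) and the inverse function theorem, $\Phi$ has a local inverse on a ball of radius $s^{-3}/C$. The derivatives of this inverse up to order $q$ are bounded by $s^{C_q}$.

If $x+\sigma w\in E$, then (A.5) gives $\Phi(w)=\Pi_Tw+O(s^3\sigma^\alpha)$. Let $p$ be the Taylor polynomial of degree $q-1$ of $\Phi^{-1}$ at zero. For $\|w\|\le\sigma^{\alpha/q}$, we obtain

$$w=p(\Pi_Tw)+O(s^{C_q}\sigma^\alpha).$$

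Given a small $r$, Lemma 7(iii) allows us to choose $s$ with $r\le\sigma^{1+\alpha/q}\le r\log^C(1/r)$. After multiplication by $\sigma$, the error is $r^{(1+\alpha)/(1+\alpha/q)-o(1)}$. It remains to take $q$ large. ∎

**Proof of Theorem 1(c).** The components of $X$ are independent and uniform on circles of radii $a_j=2^{-j}$ in orthogonal planes. Let $\varrho_j$ be the distance between the $j$th components of $X$ and $x$. Its density on $[0,2a_j]$ is

$$(\pi a_j)^{-1}(1-\varrho^2/4a_j^2)^{-1/2}.$$

Since $\phi_x(h)\le\prod_{j\le d}\mathbb P(\varrho_j\le h)$ for every $d$, the order is infinite.

First take the uniform kernel, and put $d=\lfloor\log_2(1/h)\rfloor\ge2$. By reflection symmetry, the $j$th component of $m(x,h)$ has norm $\mathbb E[\varrho_j^2|X\in B(x,h)]/2a_j$. We claim that

$$\mathbb E[\varrho_j^2|X\in B(x,h)]\le Ch^2/d\qquad\text{for all }j.\tag{A.8}$$

On the ball, the joint density of $(\varrho_1,\dots,\varrho_d)$ is constant up to a factor $2/\sqrt3$. We may therefore replace it by a constant. For $j\le d$, (A.8) then follows from symmetry.

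For $j>d$, condition on the other distances of index greater than $d$, and integrate out the first $d$. This multiplies the density of $\varrho_j$ by $(1-\varrho^2/R^2)_+^{d/2}$, for some $R\le h$. Put $\zeta=R/\sqrt d$. The multiplier is at most $e^{-\varrho^2/2\zeta^2}$, and it is at least $1/2$ on $[0,\zeta]$. If $a_j\le\zeta$, then $\varrho_j^2\le4\zeta^2$. Otherwise, the normalizing constant is at least $\zeta/(2\pi a_j)$, and the unnormalized second moment is at most

$$C\zeta^3/a_j+4a_j^2e^{-a_j^2/2\zeta^2}\le C\zeta^3/a_j.$$

This proves (A.8). Consequently,

$$\|m(x,h)\|^2\le C\sum_j\min\Big(a_j^2,\frac{h^4}{d^2a_j^2}\Big)\le\frac{Ch^2}{d}.$$

A general $K$ is a positive mixture of uniform kernels of smaller radii, and $h/\sqrt{\log(1/h)}$ is increasing. The same bound therefore holds for $K$, and (2.3) completes the proof. ∎

**Proof of Theorem 2.** (a) Let $T$ range over a countable dense family of finite-dimensional subspaces, and let $q$ be a positive integer. Define $E_{T,q}$ as the set of $x\in E$ such that $\nu(B(x,r))\le qr^{\dim T}$ for all $r>0$ and

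$$\|\Pi_{T^\perp}(x'-x)\|\le\tfrac12\|x'-x\|\qquad\text{for }x'\in E,\ \|x'-x\|<1/q.$$

These sets are compact. By Lemma 7, almost every $x$ belongs to one of them with $\|\Pi_T-\Pi_{T_x}\|\le1/10$. If $T=\{0\}$, the set is finite, so suppose $\dim T\ge1$.

Cover $E_{T,q}$ by finitely many compact subsets of diameter less than $1/q$. Each is the graph of a 1-Lipschitz map $g$ over a compact set $S\subset T$. The projection of $\nu$ from this graph has a bounded Lebesgue density. Hence $w_0=\Pi_Tx$ is a Lebesgue density point of $S$ for almost every $x$ in the graph.

At such a point, with $T$ close to $T_x$ as above, Lemma 8 gives polynomials $g_r$ of bounded degree that approximate $g$ within $Cr^{1+\alpha'}$ on $S\cap B(w_0,r)$. By the Remez inequality, the supremum of such a polynomial on a ball is at most a constant times its supremum on any subset of half the volume. The coefficients of degree $l$ of $g_r$ and $g_{r/2}$, expanded at $w_0$, therefore differ by $O(r^{1+\alpha'-l})$.

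For $l\le1$, summation over smaller dyadic radii shows that these coefficients converge, with error of the same order. For $l\ge2$, summation over larger radii shows that they are $O(r^{1+\alpha'-l})$, because $\alpha'<1$. Thus there is a linear map $L_{w_0}$ with

$$\|g(w)-g(w_0)-L_{w_0}(w-w_0)\|\le C_{w_0}\|w-w_0\|^{1+\alpha'},\qquad w\in S.$$

Divide these points $w_0$ into countably many sets on which $C_{w_0}$ and $\|L_{w_0}\|$ are bounded, and on which $S$ fills half of $B(w_0,r)$ for all $r$ below a common radius. Take two nearby points of one set, at distance $r$. Their affine approximations differ by $O(r^{1+\alpha'})$ on half of a ball of radius $r$, so their slopes differ by $O(r^{\alpha'})$.

Whitney's theorem [19, Chapter VI] states that bounded values and slopes satisfying these two estimates extend to a $C^{1,\alpha'}$ map on $T$. Its extension operator is linear and applies to Hilbert-valued maps. The resulting graphs cover almost all of $E$, with the required absolute continuity.

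(b) Let $M_j$, of dimension $d_j$, be the graphs in the definition. Let $\lambda_j$ be the image on $M_j$ of the probability density proportional to $e^{-\|w\|}$, and put

$$N_j(x,h)=\int(z-x)K(\|z-x\|/h)\,\lambda_j(dz).$$

If $x\notin M_j$, this vanishes for small $h$. If $x\in M_j$, the parameter set of $M_j\cap B(x,h)$ lies between two concentric ellipsoids with ratio $1+O(h^\alpha)$. On it, $z-x$ is linear up to $O(h^{1+\alpha})$ and the density is constant up to $O(h)$. Symmetry gives $N_j(x,h)=O(h^{d_j+1+\alpha})$, first for the uniform kernel and then, by mixing, for $K$.

Since $\lambda_i(M_j)=0$ when $d_j<d_i$, the function

$$G_{ij}(x)=\sup_{h\le1}h^{-d_i-1-\alpha}\|N_j(x,h)\|$$

is finite $\lambda_i$-almost everywhere. Choose summable $c_j>0$ such that $\lambda_i(c_jG_{ij}>2^{-j})\le2^{-j}$ for $i\le j$. By the Borel–Cantelli lemma, $\sum_jc_jG_{ij}$ is finite $\lambda_i$-almost everywhere.

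Consider the law proportional to $\sum_jc_j\lambda_j$. It dominates the given measure. At $\lambda_i$-almost every $x$, the numerator of $m(x,h)$ is $O(h^{d_i+1+\alpha})$ and its denominator is at least $c_xh^{d_i}$. By (2.3), $\mathcal B(x,h)=O(h^{1+\alpha})$. ∎
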